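# Lower Bounds for Finite-sum Function Constrained Convex Optimization without a Stored Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex problem in $d$ variables with $N\le d$ constraints $\frac1n\sum_{j=1}^n g_j(x)\le0$. Gharehmohammadlou and Boob give a variance-reduced method with gradient complexity $O(\sqrt n/\epsilon)$, the cost of $E=1/(\sqrt n\epsilon)$ passes over the data. Each evaluation returns a whole Jacobian, so a method that stores $dN$ numbers learns affine constraints in one pass. We prove that every randomized method whose memory is between $d$ and $dN/E^6$ bits needs $\Omega(\sqrt n/\epsilon)$ evaluations. This assumes that $n\ge80$, $\log n\le\sqrt d$, and $E$ exceeds a constant. The memory needed to improve the rate is thus the size of the Jacobian, up to a power of $E$, even when $N$ is far smaller than $d$. The hard instances have affine, individually Lipschitz components and a known polytope as their domain. On a Euclidean ball, the bound holds for $\epsilon\ge1/n$. Under a corresponding memory limit, we also prove a trade-off between full passes and sampled components for convex and strongly convex objectives.

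## 1 Introduction.

We study how many component evaluations are needed to solve
$$\min_{x\in X} f(x):=\tfrac1m\textstyle\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad g(x):=\tfrac1n\sum_{j=1}^n g_j(x)\le0. \tag{1.1}$$
Here $X\subset\mathbb R^d$ is compact and convex, and $f_i:\mathbb R^d\to\mathbb R$ and $g_j:\mathbb R^d\to\mathbb R^N$ are smooth and convex. An evaluation of $g_j$ returns its value and its Jacobian.

Gharehmohammadlou and Boob [1] add variance reduction to the constraint extrapolation method of Boob et al. [2]. For $m\le n$, they state the complexities $O(\sqrt n/\epsilon)$ and $O(n\epsilon^{-1/2}+\epsilon^{-3/2})$ for convex objectives, and $O(n\epsilon^{-1/3}+\epsilon^{-2/3})$ for strongly convex ones. These results use an additional assumption on the iterates, and we do not rely on them. If a bound on the multipliers is known, the rate $O(n+\sqrt n/\epsilon)$ also follows from Alacaoglu and Malitsky [3]. Both methods keep only a few vectors in memory.

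The closest lower bounds concern saddle-point oracles. Ouyang and Xu [4] proved an $\Omega(1/\epsilon)$ bound for affine constraints accessed through matrix–vector products. Han et al. [5] proved $\Omega(n+\sqrt n/\epsilon)$ for finite-sum saddle-point problems, and Zhou [6] did so for monotone inclusions. These last two bounds assume linear-span methods and Lipschitz continuity in mean square. None of the three covers Jacobian evaluations, and the difference matters. Zhang and Lan [7] need only $O(1/\sqrt\epsilon)$ evaluations of the full Jacobian, because they store it and reuse it.

This suggests that the relevant resource is memory. Marsden et al. [8] and Menart et al. [9] proved memory–query trade-offs for nonsmooth minimization, with query bounds that are powers of the dimension. Arjevani and Shamir [10] bounded the rounds of distributed methods under a structural assumption on the iterates. Vempala et al. [11] and Ghadiri et al. [12] bounded the total communication for linear systems and linear programs. These works do not give the dependence on $n$ and $\epsilon$ in (1.1).

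A feature of function constraints is that $N$ is often much smaller than $d$. Xu [13] showed that a constant number of constraints costs only logarithmic factors. For larger $N$, one might hope to replace the Jacobian by a small summary. For example, the dual of a least-norm problem with constraints $Ax\le b$ depends on $A$ only through $AA^\top$. A random sketch approximates this matrix in one pass, with size independent of $d$. When $d$ is large, such a summary takes less space than one iterate.

We show that no such summary exists in general. Set the problem constants to one. Suppose that $n\ge80$, $N\le d\le B$ and $\log n\le\sqrt d$, and that $1/\epsilon$ and $dN/B$ exceed a constant. Then a randomized method with $B$ bits of memory needs
$$\Omega\Big(\min\Big\{\frac1{\epsilon^2},\ \frac{\sqrt n}{\epsilon},\ n\Big(\frac{dN}{B}\Big)^{1/6}\Big\}\Big)$$
evaluations. It may perform any computation on the component it is reading. More generally, let $E$ be at most a small constant times $\min\{1/\epsilon,(dN/B)^{1/6}\}$. A method with $E$ full passes needs $\Omega(\min\{nE,1/(E\epsilon^2)\})$ further evaluations. For strongly convex objectives, $\epsilon^2$ is replaced by $\epsilon$. Table 1 compares these bounds with the three fully-finite-sum policies of [1].

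**Table 1.** Sampled evaluations for a given number of passes $E$. The lower bounds assume the conditions above, including $B\le c\,dN/E^6$, and allow a general set $X$.

| | Strongly convex, non-constant steps | Convex, constant steps | Convex, non-constant steps |
|---|---|---|---|
| Order of $E$ in [1] | $\epsilon^{-1/3}$ | $1/(\sqrt n\epsilon)$ | $\epsilon^{-1/2}$ |
| Samples in [1] | $O(\epsilon^{-2/3})$ | $O(\sqrt n/\epsilon)$ | $O(\epsilon^{-3/2})$ |
| Lower bound | $\Omega(\epsilon^{-2/3})$ | $\Omega(\sqrt n/\epsilon)$ | $\Omega(\epsilon^{-3/2})$ |
| Range | $n\ge\epsilon^{-1/3}$ | $n\le\epsilon^{-2}$ | $n\ge\epsilon^{-1}$ |

The construction hides a path in the averaged Jacobian. Each row on the path carries a long codeword that names the next row. A polytope decodes the codewords, so the optimal solution reveals the end of the path. The proof uses three known ideas: pointer chasing, as in Nisan and Wigderson [14]; extraction from two independent sources, due to Chor and Goldreich [15]; and the use of the entropy power inequality to limit what separate messages reveal, as in Oohama [16].

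**Outline.** Section 1.1 collects the tools. Sections 2.1 and 2.2 define the methods and the hard instances. Section 2.3 bounds the multipliers, and Section 2.4 shows that the path is slow to follow. Section 2.5 gives matching bounds for convex objectives. Section 3 treats strongly convex objectives, and Section 4 concludes.

### 1.1 Notation and preliminaries.

We write $\|\cdot\|$ for the Euclidean and operator norms, $[l]=\{1,\dots,l\}$, and $e_v$ for a coordinate vector. The letters $c,C$ denote positive absolute constants that may change between lines. Numbered constants are fixed.

Let $\mathrm{KL}(U)$ be the relative entropy of a random vector $U$ with respect to the standard Gaussian law. We use the following facts from information theory [17]. Relative entropy does not increase under a random map. If the reference law is a product, the relative entropy is at least the sum of those of the marginals. For every event $A$,
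$$\mathbb P(A)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+1}{\log(1/\mathbb P'(A))}. \tag{1.2}$$
For independent $U_1,\dots,U_t$, the entropy power inequality implies that the differential entropy of $t^{-1/2}\sum_jU_j$ is at least the average of their entropies. Since variances add,
$$\mathrm{KL}\Big(t^{-1/2}\textstyle\sum_j(U_j-\mathbb EU_j)\Big)\le\frac1t\sum_j\mathrm{KL}(U_j). \tag{1.3}$$

We also use standard Gaussian concentration [18]. In particular, with probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie in
$$[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]. \tag{1.4}$$

## 2 Lower bound for finite-sum function constraints.

The Lagrangian of (1.1) is $\Gamma(x,\lambda)=f(x)+\lambda^\top g(x)$. Fix $n,d,N$ and $M_g,\Lambda,R>0$, and let $\mathbb B$ be the ball of radius $R$ about the origin.

**Definition 1.** For $0\le\mu\le L_f$, the class $\mathcal F(\mu,L_f)$ consists of the instances with $X\subseteq\mathbb B$ and the following properties.

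- All $f_i$ equal $f$, which is $\mu$-strongly convex and $L_f$-smooth and has an unconstrained minimizer in $\mathbb B$.
- Each $g_j$ is affine and $M_g$-Lipschitz, with $\|g_j(0)\|_\infty\le M_gR$.
- There is a strictly feasible point, and a saddle point $(x^*,\lambda^*)$ with $\|\lambda^*\|\le\Lambda$.

The subclass with $X=\mathbb B$ is denoted by $\mathcal F^\circ(\mu,L_f)$.

As in [1], a pair $(\bar x,\bar\lambda)\in X\times\mathbb R^N_+$ is an *$\epsilon$-gap solution* if $\Gamma(\bar x,\lambda^*)-\Gamma(x^*,\bar\lambda)\le\epsilon$. Strong convexity of $\Gamma(\cdot,\lambda^*)$ gives
$$\Gamma(\bar x,\lambda^*)-\Gamma(x^*,\bar\lambda)\ge\tfrac\mu2\|\bar x-x^*\|^2. \tag{2.1}$$
The gap of $(\bar x,0)$ is at most $f(\bar x)-f(x^*)+\Lambda\|[g(\bar x)]_+\|$. Our lower bounds therefore also hold for this more usual criterion.

### 2.1 Methods with bounded memory.

**Definition 2.** A *method with memory $B$* has a state of $B$ bits. It has free access to $X$, $f$, a step counter and a read-only random string. In a *call* to $g_j$, it reads all of $g_j$ and replaces its state by an arbitrary measurable function of the available information.

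At each step it chooses a single call, a *pass* consisting of calls to $g_1,\dots,g_n$ in order, or an output. It *solves* a class if it returns an $\epsilon$-gap solution with probability at least $1/2$ on every instance. All counts are worst-case counts.

A finite-precision implementation of the method of [1] has this form. It makes one pass per epoch and $O(1)$ single calls per iteration.

With $O(dN\log(dnM_g\Lambda R/\epsilon))$ bits, one pass solves $\mathcal F(0,L_f)$. It suffices to store an affine $\hat g$ with $\|g-\hat g\|\le\epsilon/(2\Lambda)$ on $\mathbb B$ and minimize $f+\Lambda\|[\hat g]_+\|$ over $X$.

The following conditions are in force for the rest of the paper.

**Assumption 3.** We have $n\ge80$, $N\le d\le B$ and $\log n\le\sqrt d$.

### 2.2 Construction of the hard instances.

We first need a code that looks random to any two independent sources. Let $b=\lfloor2^{r/6}/2\rfloor$. Call a distribution on $\{\pm1\}^r$ *spread* if every point has probability at most $1/b$.

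**Lemma 4.** There is an absolute constant $\delta\in(0,1)$ with the following property. For all large $r$ and all $Q\le2^{r/100}$, there are disjoint nonempty sets $\mathcal C_1,\dots,\mathcal C_Q\subset\{\pm1\}^{2r}$, with union $\mathcal C$, such that:

(a) distinct points of $\mathcal C$ have Hamming distance at least $\delta r$;

(b) at most a fraction $2^{1-r/200}$ of the cube is at distance less than $\delta r$ from $\mathcal C$;

(c) for independent $s',s''$ with spread distributions and every $v\in[Q]$,
$$\mathbb P\big((s',s'')\in\mathcal C_v\big)\ge(1-2/r)\,|\mathcal C_v|/4^r.$$

*Proof.* Let $V$ be the number of points at distance less than $\delta r$ from a given point. Choose $\delta$ so that $V\le2^{r/200}$. Mark each point independently with probability $\eta=2^{-r/100}$, and give it an independent uniform label in $[Q]$. Let $\mathcal C_v$ contain the marked points with label $v$ that have no other marked point at distance less than $\delta r$. This gives (a).

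A given point belongs to $\mathcal C_v$ with probability $\eta_0=\eta(1-\eta)^{V-1}/Q\ge2^{-r/50}/2$. Fix $A',A''\subset\{\pm1\}^r$ of size $b$. The count $|\mathcal C_v\cap(A'\times A'')|$ depends on the choices at no more than $b^2V$ points, and each changes it by at most $V$. By McDiarmid's inequality, it lies in $(1\pm1/r)\eta_0b^2$ except with probability
$$2\exp\big(-2\eta_0^2b^2/(r^2V^3)\big)\le2\exp(-b\,2^{r/10}).$$
There are at most $Q\,2^{2rb}$ triples $(v,A',A'')$, so one outcome works for all of them.

Every spread distribution is a mixture of uniform distributions on sets of size $b$. Hence $\mathbb P((s',s'')\in\mathcal C_v)\in(1\pm1/r)\eta_0$ for all independent spread sources. Uniform sources are spread, so $|\mathcal C_v|/4^r$ lies in the same interval. This gives (c). It also gives $|\mathcal C|/4^r\le2\eta$, and multiplying by $V$ gives (b). ∎

**Parameters.** Fix integers $p\ge20$ and $K\ge1$ such that
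$$4p\le n,\qquad K^6B\le c_0\,dN, \tag{2.2}$$
where $c_0$ is a sufficiently small absolute constant. Set
$$\delta_0=\frac{\delta^2}{32},\quad \sigma=\frac{\delta_0}{15K},\quad D=\Big\lfloor\frac d{2K}\Big\rfloor,\quad Q=\Big\lfloor\frac N{4K}\Big\rfloor,\quad r=\Big\lfloor\frac{\sigma^2D}{1200}\Big\rfloor.$$
Assumption 3 gives $K^6\le c_0N\le c_0d$. Therefore, with $c$ independent of $c_0$,
$$\frac N{8K}\le Q\le D,\qquad r\ge\frac{cd}{K^3}\ge c\sqrt{d/c_0},\qquad \sigma^2r\ge c\,d^{1/6}c_0^{-5/6}. \tag{2.3}$$
In particular, Lemma 4 applies.

**Data.** There are $4p$ *players*, divided into four teams of size $p$. Each team has a parity, odd or even, and a side, left or right. A *node* is a pair $(k,v)\in[K]\times[Q]$, and $k$ is its *layer*.

Each player $j$ with the parity of $k$ holds a *share* $U_{j,k,v}\in\mathbb R^r$ of node $(k,v)$. Let $\hat U_{j,k,v}\in\mathbb R^{2r}$ equal $(U_{j,k,v},0)$ for a left player and $(0,U_{j,k,v})$ for a right player. It is zero for players of the other parity. Put
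$$\theta_{k,v}=p^{-1/2}\textstyle\sum_j\hat U_{j,k,v}.$$

The hidden path $\mathbf v$ consists of $v_1=1$ and independent uniform $v_2,\dots,v_{K+1}\in[Q]$. For $0\le k\le K$, define the law $\mathbb P_k$ as follows. Given $\mathbf v$, the shares are independent standard Gaussian vectors conditioned on
$$\operatorname{sign}\theta_{l,v_l}\in\mathcal C_{v_{l+1}}\qquad\text{for all }l\le k.$$
The hard instances are drawn from $\mathbb P_K$. Independently, draw independent uniformly distributed linear isometries $W_1,\dots,W_Q:\mathbb R^{2r}\to\mathbb R^D$. These are known to the method.

**Polytope.** Write $x=(w_1,\dots,w_K,z_1,\dots,z_K,y)$, where $w_k\in\mathbb R^D$ and $z_k,y\in\mathbb R^Q$. This uses at most $d$ coordinates, and the points below are zero in the remaining ones.

A *route* is a sequence $\omega=(s_1,\dots,s_K)\in\mathcal C^K$. It visits $u_1=1$ and the labels $u_{k+1}$ determined by $s_k\in\mathcal C_{u_{k+1}}$. Define $x(\omega)$ by
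$$w_k=W_{u_k}s_k/\sqrt{2r},\qquad z_k=e_{u_k},\qquad y=\sqrt K\,e_{u_{K+1}}.$$
Then $\|x(\omega)\|^2=3K$. Let $Z$ be the convex hull of these points. It does not depend on the shares or on $\mathbf v$. The *true route* $\omega^\circ$ has $s_k=\operatorname{sign}\theta_{k,v_k}$ and visits $v_1,\dots,v_{K+1}$.

**Constraints.** Let $\alpha=\sqrt{2/\pi}$. Each node gives one affine function
$$h_{k,v}(x)=\alpha z_{k,v}-\frac{\langle W_v\theta_{k,v},w_k\rangle}{\sqrt{2r}}-\sigma.$$
Let $H$ be the matrix of the linear part of $h$. Player $j$ owns the matrix $A_j$ given by $(A_jx)_{k,v}=\langle W_v\hat U_{j,k,v},w_k\rangle/\sqrt{2r}$. Thus
$$h(x)=\alpha z-p^{-1/2}\textstyle\sum_jA_jx-\sigma\mathbf 1. \tag{2.4}$$

**Lemma 5.** With probability at least $0.9$, the following statements hold.

(a) $\|A_j\|\le12$ for every $j$.

(b) The diagonal entries of $HH^\top$ are at most $5$. The other entries have absolute value at most $\sigma$.

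(c) For every route $\omega$ and node $(k,v)$,
$$h_{k,v}(x(\omega))\ge\delta_0\quad\text{if }u_k=v\text{ and }s_k\ne\operatorname{sign}\theta_{k,v},$$
and $h_{k,v}(x(\omega))\in[-\tfrac32\sigma,-\tfrac12\sigma]$ otherwise.

*Proof.* Changing the sign of one coordinate in all shares of a team at a node preserves the Gaussian law. Hence conditioning on $\operatorname{sign}\theta_{k,v}$ does not change the law of the share norms or of the absolute values of the entries of $\theta_{k,v}$.

By Gaussian concentration, Chernoff's bound and Lemma 4(b), the following hold at every node, except with total probability $2Ne^{-\sigma^2r/4}+CnNe^{-cr}$.

1. $\big|\|\theta\|_1/(2r)-\alpha\big|\le\sigma/2$.
2. The vector $\theta$ and every share have norm at most $2\sqrt{2r}$.
3. At most $\delta r/2$ entries of $\theta$ have absolute value below $\delta/8$.
4. If the node is off the path, $\operatorname{sign}\theta$ has distance at least $\delta r$ from $\mathcal C$.

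Write $W_v=G(G^\top G)^{-1/2}$ with $G$ Gaussian. For $u\ne v$, (1.4) gives $\|W_u^\top G\|\le3\sqrt{2r}$ and shows that the least singular value of $G$ is at least $\sqrt D/2$. Thus, except with probability $4Q^2e^{-r}$,
$$\|W_u^\top W_v\|\le6\sqrt{2r/D}\le\sigma/4\qquad\text{for all }u\ne v. \tag{2.5}$$

The matrix $A_j$ is block diagonal across layers. Given shares satisfying item 2, each nonzero block has $Q\le D$ rows with independent uniform directions and norms at most $2$. Represent these directions by the rows of a Gaussian matrix. That matrix has norm at most $3\sqrt D$ and row norms at least $\sqrt D/2$, except with probability $CQe^{-cD}$. This gives (a). By (2.3) and Assumption 3, all the failure probabilities sum to at most $0.1$ when $c_0$ is small.

Part (b) follows from item 2 and (2.5), since rows of different layers are orthogonal.

For (c), first let $u_k\ne v$. Then $z_{k,v}=0$, and the middle term of $h_{k,v}$ has absolute value at most $\sigma/2$ by item 2 and (2.5). If $u_k=v$, then
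$$h_{k,v}(x(\omega))=\alpha-\langle\theta_{k,v},s_k\rangle/(2r)-\sigma.$$
Item 1 covers the case $s_k=\operatorname{sign}\theta_{k,v}$. Otherwise the two sign vectors differ in at least $\delta r$ positions, by Lemma 4(a) or item 4. Item 3 then gives $\langle\theta_{k,v},s_k\rangle\le\|\theta_{k,v}\|_1-\delta^2r/8$. Hence $h_{k,v}(x(\omega))\ge\delta^2/16-\frac32\sigma\ge\delta_0$. ∎

### 2.3 Bound on the Lagrange multipliers.

To treat the polytope and the ball together, define
$$\phi_\beta(x)=\min_{x'\in Z}\Big\{\tfrac12\|x'\|^2+\tfrac\beta2\|x-x'\|^2\Big\}.$$
For finite $\beta$, this Moreau envelope is $\beta$-smooth and $\beta/(1+\beta)$-strongly convex. For $\beta=\infty$, it denotes $\frac12\|x\|^2$ restricted to $Z$.

Strict feasibility alone bounds the multipliers by $O(K^2)$. The optimal rate requires $O(K^{3/2})$, which we obtain from the gap between the two cases in Lemma 5(c).

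**Lemma 6.** There is an absolute constant $C_1\ge1$ with the following property. Suppose the conclusions of Lemma 5 hold and $C_1K^2\le\beta\le\infty$. Then $\min\{\phi_\beta(x):h(x)\le0\}$ has a saddle point $(x^*,\nu)$ with
$$\|\nu\|\le CK^{3/2},\qquad\|x^*\|\le2\sqrt K,\qquad\|y^*/\sqrt K-e_{v_{K+1}}\|\le0.3.$$

*Proof.* The point $x^\circ=x(\omega^\circ)$ satisfies $h(x^\circ)\le-\frac\sigma2\mathbf 1$, so a saddle point exists. The inequality $0\le\phi_\beta(x^*)\le\phi_\beta(x^\circ)+\nu^\top h(x^\circ)$ gives
$$\sigma\|\nu\|_1\le3K. \tag{2.6}$$
Minimizing the Lagrangian jointly in $(x,x')$ gives
$$x^*=x'-H^\top\nu/\beta,\qquad h(x')=h(x^*)+HH^\top\nu/\beta, \tag{2.7}$$
where $x'$ minimizes $\frac12\|\cdot\|^2+\nu^\top h(\cdot)$ over $Z$.

Write $x'$ as a convex combination of the points $x(\omega)$. Each route with positive weight minimizes the affine function $\langle x',\cdot\rangle+\nu^\top h(\cdot)$ over $Z$. Comparison with $x^\circ$ shows that such a route satisfies
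$$\nu^\top h(x(\omega))\le\langle x',x^\circ-x(\omega)\rangle\le6K. \tag{2.8}$$

Suppose $\nu_i>0$ for a node $i$. Then $h_i(x^*)=0$. By (2.6), (2.7) and Lemma 5(b), we have $h_i(x')\ge-3K/\beta>-\sigma/2$ for large $C_1$. By Lemma 5(c), some route with positive weight must therefore have $h_i(x(\omega))\ge\delta_0$. For this route, (2.8) gives
$$\delta_0\nu_i-\tfrac32\sigma\|\nu\|_1\le6K.$$
Thus $\|\nu\|_\infty\le11K/\delta_0$, and $\|\nu\|^2\le\|\nu\|_1\|\nu\|_\infty\le CK^3$.

It follows that $\|HH^\top\nu\|_\infty\le5\|\nu\|_\infty+\sigma\|\nu\|_1\le CK$ and $\|H^\top\nu\|^2\le CK^3$. For large $C_1$, (2.7) now yields
$$h(x')\le\tfrac\sigma4\mathbf 1,\qquad\|x^*-x'\|\le0.1\sqrt K.$$
In particular, $\|x^*\|\le2\sqrt K$.

Let $t$ be the total weight of the routes other than $\omega^\circ$. At the first layer where such a route differs from $\omega^\circ$, it is at the true node and uses a wrong codeword. Lemma 5(c) therefore gives
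$$\delta_0t-\tfrac32K\sigma\le\textstyle\sum_{k=1}^Kh_{k,v_k}(x')\le\frac14K\sigma.$$
Hence $t\le1/8$, and $\|y^*/\sqrt K-e_{v_{K+1}}\|\le\sqrt2/8+0.1<0.3$. ∎

### 2.4 Cost of following the hidden path.

The next lemma shows that the sign of a sum remains uncertain if most summands are close to Gaussian.

**Lemma 7.** Let $U_1,\dots,U_p\in\mathbb R^r$ be independent and have densities. Put $\theta=p^{-1/2}\sum_jU_j$. Let $A$ be the set of values of $\operatorname{sign}\theta$ that have probability greater than $1/(2b)$. For every $I\subseteq[p]$ with $|I|\ge0.95p$,
$$\mathbb P(\operatorname{sign}\theta\in A)\le\mathbb P(\|\theta\|^2>1.04r)+\frac{40}r\Big(1+\frac1{|I|}\sum_{j\in I}\mathrm{KL}(U_j)\Big).$$

*Proof.* We may assume that the last sum is finite. Write $\theta=aY+Y'$, where $a^2=|I|/p$, $Y=|I|^{-1/2}\sum_{j\in I}(U_j-\mathbb EU_j)$, and $Y'$ is independent of $Y$. Obtain $\tilde\theta$ by replacing $Y$ with an independent standard Gaussian vector. By (1.3), the relative entropy of $\theta$ with respect to $\tilde\theta$ is at most $|I|^{-1}\sum_{j\in I}\mathrm{KL}(U_j)$.

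Let $\Omega=\{x:\operatorname{sign}x\in A,\ \|x\|^2\le1.04r\}$. Since $|A|\le2^{r/6}$, its volume is at most $2^{-5r/6}(2\pi e\cdot1.04)^{r/2}$. The density of $\tilde\theta$ is at most $(2\pi\cdot0.95)^{-r/2}$. Hence
$$\mathbb P(\tilde\theta\in\Omega)\le2^{-5r/6}(1.04e/0.95)^{r/2}\le e^{-r/40}.$$
Applying (1.2) to $\Omega$ proves the claim. ∎

A *protocol* is a sequence of turns. In each turn, the earlier messages determine a player. She writes $B$ bits computed from her shares and those messages.

**Lemma 8.** Under $\mathbb P_K$, a protocol with at most $K\lfloor p/20\rfloor$ turns identifies $v_{K+1}$ with probability at most $1/4$.

*Proof.* Fix any shared randomness, including the $W_v$. Pad the protocol and split it into $K$ phases of $\lfloor p/20\rfloor$ turns. Let $\Pi_k$ be the messages of the first $k$ phases. Let $\mathcal D_k$ be all shares of the nodes $(1,v_1),\dots,(k,v_k)$. Define
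$$\mathcal V_k=(\mathbf v,\mathcal D_{k-1},\Pi_k).$$
Let $\xi_k$ be the total variation distance between the laws of $\mathcal V_k$ under $\mathbb P_k$ and $\mathbb P_{k-1}$, and put $\xi_0=0$. We will prove that
$$\xi_k\le\xi_{k-1}+\frac{CKB}{Qr}+\frac Cr. \tag{2.9}$$

*Conditional independence.* Work under $\mathbb P_{k-1}$. Given $(\mathbf v,\mathcal D_{k-1})$, all remaining shares are independent standard Gaussians. The inputs that produce a given transcript form a product set, with one factor per player. The players therefore remain independent given $\mathcal V_k$. Each player's conditional law is the Gaussian law restricted to her factor, with her revealed shares fixed. Her factor changes only when she speaks.

*The current phase.* The likelihood ratio of $\mathbb P_k$ to $\mathbb P_{k-1}$ on $\mathcal V_k$ is
$$\mathcal L=\frac{\mathbb P_{k-1}(\operatorname{sign}\theta_{k,v_k}\in\mathcal C_{v_{k+1}}\mid\mathcal V_k)}{|\mathcal C_{v_{k+1}}|/4^r},$$
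and $\xi_k=\mathbb E_{k-1}[1-\mathcal L]_+$.

The two halves of $\theta_{k,v_k}$ belong to different teams, so they are conditionally independent. Let $\zeta'$ and $\zeta''$ be the conditional probabilities of their sets $A$ from Lemma 7. If both are at most $1/2$, each sign vector is spread after conditioning it to avoid its set. Lemma 4(c) then gives $\mathcal L\ge(1-\zeta')(1-\zeta'')(1-2/r)$. In all cases,
$$[1-\mathcal L]_+\le\min\{1,\ 2\zeta'+2\zeta''+2/r\}.$$

For $v\in[Q]$, let $\Delta(v)$ be the sum of $\mathrm{KL}(U_{j,k,v})$ over the players with the parity of $k$, computed from their laws given $(\mathbf v,\mathcal D_{k-1},\Pi_{k-1})$. At least $0.95p$ players of each team are silent in phase $k$, and their laws do not change during it. Apply Lemma 7 with these players as $I$. Under $\mathbb P_{k-1}$, each half of $\theta_{k,v_k}$ is standard Gaussian, so its squared norm exceeds $1.04r$ with probability at most $e^{-cr}$. Taking expectations gives
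$$\xi_k\le\mathbb E_{k-1}\min\Big\{1,\frac{C\Delta(v_k)}{pr}\Big\}+\frac Cr. \tag{2.10}$$
For $k=1$ we have $\Delta=0$, which proves (2.9).

*The earlier phases.* Let $k\ge2$. Players with the parity of $k$ hold no shares in layer $k-1$. The function $\Delta(\cdot)$ is therefore determined by $(v_1,\dots,v_{k-2},\mathcal D_{k-2},\Pi_{k-1})$. In particular, $\Delta(v_k)$ is a function of $\mathcal V_{k-1}$. We may thus replace $\mathbb E_{k-1}$ by $\mathbb E_{k-2}$ in (2.10) at a cost of $\xi_{k-1}$.

Restricting a law to a set of probability $a$ produces relative entropy $\log(1/a)$. Applying this to each player's factor, and using superadditivity over her shares, gives
$$\sum_{v\in[Q]}\Delta(v)\le\log\frac1{\mathbb P_{k-2}(\Pi_{k-1}\mid\mathbf v,\mathcal D_{k-2})}.$$
The expectation of the right side under $\mathbb P_{k-2}$ is a conditional entropy of the transcript, so it is at most $KpB$. Under $\mathbb P_{k-2}$, the label $v_k$ is uniform and independent of all shares and earlier labels. Hence $\mathbb E_{k-2}\Delta(v_k)\le KpB/Q$. This proves (2.9).

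Finally, under $\mathbb P_{K-1}$ the label $v_{K+1}$ is uniform and independent of the transcript. By (2.9), (2.3) and (2.2), the success probability under $\mathbb P_K$ is at most
$$\frac1Q+\xi_K\le\frac{8K}N+\frac{CK^6B}{dN}+\frac{CK^4}d\le Cc_0\le\frac14.\qquad∎$$

### 2.5 Complexity for the convex objective.

We first combine the lemmas for an arbitrary $\mu>0$.

**Proposition 9.** There are absolute constants $c_1,c>0$ with the following property. Let $0<\mu\le L_f$, $0<\epsilon\le\mu R^2/64$ and $\kappa=M_g\Lambda/\sqrt{\mu\epsilon}$. Put
$$\Psi=(dN/B)^{1/6}\ \text{ for }\mathcal F(\mu,L_f),\qquad \Psi=\min\{(dN/B)^{1/6},\sqrt{L_f/\mu}\}\ \text{ for }\mathcal F^\circ(\mu,L_f).$$
Suppose that $c_1\min\{\kappa,\Psi\}\ge1$ and that a method with memory $B$ solves the class.

(a) If it uses at most $E$ passes and $S$ single calls, for an integer $1\le E\le c_1\min\{\kappa,\Psi\}$, then
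$$S\ge c\min\{nE,\ \kappa^2/E\}. \tag{2.11}$$

(b) Its total number of calls $T$ satisfies
$$T\ge c\min\{\kappa^2,\ \sqrt n\,\kappa,\ n\Psi\}. \tag{2.12}$$

*Proof.* (a) For a large absolute constant $C_2$, choose
$$K=400E,\qquad p=\min\Big\{\Big\lfloor\frac n4\Big\rfloor,\Big\lfloor\frac{\kappa^2}{C_2^2K^2}\Big\rfloor\Big\},\qquad \rho=4\sqrt{\frac{\epsilon}{\mu K}},\qquad\ell=\Big\lfloor\frac n{4p}\Big\rfloor.$$
For small $c_1$, we have $p\ge20$ and (2.2) holds. Also $2\rho\sqrt K\le R$.

For $\mathcal F$, take $\beta=\infty$, $X=\rho Z$ and $f(x)=\frac\mu2\|x\|^2$. For $\mathcal F^\circ$, take $\beta=C_1K^2$, $X=\mathbb B$ and $f(x)=\mu(1+1/\beta)\rho^2\phi_\beta(x/\rho)$. This function is $\mu$-strongly convex, and its smoothness constant $\mu(\beta+1)$ is at most $L_f$ for small $c_1$. Its minimizer lies in $\rho Z\subset\mathbb B$.

Assign $\ell$ consecutive components to each player $j$, all equal to
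$$\frac{M_g}{13}\Big[\frac{\ell\sqrt p}n(\alpha z-\rho\sigma\mathbf 1)-A_jx\Big].$$
The remaining components have the same form without $A_jx$. Add constant constraints equal to $-M_gR$ to reach $N$ constraints. By (2.4), the first $KQ$ coordinates of $g$ are
$$\frac{M_g\ell\sqrt p\,\rho}{13n}\,h(x/\rho).$$

Suppose the conclusions of Lemma 5 hold. Every component is then $M_g$-Lipschitz, and $\rho x(\omega^\circ)$ is strictly feasible. The solution is $\rho$ times the solution in Lemma 6. A multiplier, padded with zeros, is
$$\lambda^*=\frac{13n\mu(1+1/\beta)\rho}{M_g\ell\sqrt p}\,\nu.$$
Since $n/\ell\le8p$, we get $\|\lambda^*\|\le C\sqrt p\,K\sqrt{\mu\epsilon}/M_g\le\Lambda$ for large $C_2$. Thus the instance belongs to the class.

By (2.1), an $\epsilon$-gap solution is within $\rho\sqrt{K/8}$ of the optimum. Lemma 6 gives
$$\|\bar y/(\rho\sqrt K)-e_{v_{K+1}}\|\le0.3+1/\sqrt8<1/\sqrt2.$$
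The largest coordinate of $\bar y$ is therefore $v_{K+1}$. So the method identifies $v_{K+1}$ with probability at least $0.9\cdot\frac12>\frac14$.

The players can simulate the method by writing its state, stopping if it exceeds its budget. A single call takes at most one turn. A pass takes $4p$ turns, because each player processes her consecutive components before writing. Components with no owner are known to everyone.

If $S\le6pE$, the simulation uses at most $10pE=Kp/40\le K\lfloor p/20\rfloor$ turns, contrary to Lemma 8. Hence $S>6pE$, which gives (2.11).

(b) Count every call as a single call. The simulation then takes at most $T$ turns, so the argument above gives (2.11) with $S=T$ for every admissible $E$. Let $E_0=c_1\min\{\kappa/\sqrt n,\Psi\}$. If $E_0\ge1$, the choice $E=\lfloor E_0\rfloor$ gives $T\ge cnE_0$. Otherwise $\kappa<\sqrt n/c_1$, and the choice $E=1$ gives $T\ge c\kappa^2$. ∎

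The matching method is that of Alacaoglu and Malitsky [3]. We only check its memory use. Consider a general instance of (1.1) with $m\le n$, $X\subseteq\mathbb B$ and $\|\lambda^*\|\le\Lambda$. Assume that each $f_i$ is $L_f$-smooth and that each $g_j$ is $M_g$-Lipschitz with an $L_g$-Lipschitz Jacobian.

Use the variables $u=(x/R,\lambda/\Lambda)$ on the set $\mathcal U$ given by $x\in X$, $\lambda\ge0$ and $\|\lambda\|\le\Lambda$. The operators
$$F_{ij}(u)=\big(R\,\nabla_x(f_i+\lambda^\top g_j)(x),\ -\Lambda g_j(x)\big)$$
have Lipschitz constant $L=(L_f+\Lambda L_g)R^2+2M_g\Lambda R$. Let $F$ be their average, and let $G\ge L$ bound their norms on $\mathcal U$.

**Proposition 10.** Let $1\le E\le L/\epsilon$. An $\epsilon$-gap solution can be found with probability at least $1/2$ using $O(E)$ passes, $O(L^2/(E\epsilon^2))$ single calls and $O(d\log(dnG/\epsilon))$ bits.

*Proof.* Run Algorithm 1 of [3] with snapshot probability $q=(E\epsilon/L)^2$, averaging weight $1-q$ and step size $\tau=\sqrt q/(2L)$. Denote its iterate by $u_t$ and its snapshot by $\tilde u_t$. Put $\Phi_t=(1-q)\|u_t-u^*\|^2+\|\tilde u_t-u^*\|^2\le12$. The proof of Theorem 2.5 in [3] shows that one step from any pair in $\mathcal U^2$ satisfies
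$$2\tau\langle F(u_{t+1/2}),u_{t+1/2}-u^*\rangle+\mathbb E_t\Phi_{t+1}\le\Phi_t.$$
The inner product bounds the gap of $u_{t+1/2}$. After $t$ steps, the average of these points therefore has expected gap at most $12L/(\sqrt q\,t)$. Take $t=\lceil CL^2/(E\epsilon^2)\rceil$. The expected number of passes is $1+qt=O(E)$.

Only $O(1)$ vectors are stored. Round them to a grid, and project the iterates onto $\mathcal U$ when they are read. The displayed inequality holds from any starting pair, so the rounding errors add over the steps. Each error is at most the mesh size times a polynomial in the normalized problem parameters. Thus $O(\log(dnG/\epsilon))$ bits per coordinate keep the expected gap below $\epsilon/4$. Markov's inequality, applied to the gap and to the number of passes, completes the proof. ∎

**Theorem 11.** Suppose Assumption 3 holds and $0<\epsilon\le L_fR^2/64$. Put $\kappa=M_g\Lambda R/\epsilon$ and $\Psi=(dN/B)^{1/6}$, and assume $\min\{\kappa,\Psi\}\ge C$.

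(a) Every method with memory $B$ that solves $\mathcal F(0,L_f)$ satisfies (2.12). If it uses at most $E$ passes, where $1\le E\le c\min\{\kappa,\Psi\}$, it also satisfies (2.11).

(b) The same holds for $\mathcal F^\circ(0,L_f)$, with $\Psi$ replaced throughout by $\min\{\Psi,\sqrt{L_fR^2/\epsilon}\}$.

(c) Suppose also that $L_fR\le M_g\Lambda$, $\kappa\ge C\sqrt n$ and
$$Cd\log(dn\kappa)\le B\le dN\,(\sqrt n/\kappa)^6.$$
Then the least number of calls that solves $\mathcal F(0,L_f)$ with memory $B$ is
$$\Theta\big(\sqrt n\,M_g\Lambda R/\epsilon\big).$$

*Proof.* For (a) and (b), apply Proposition 9 with $\mu=64\epsilon/R^2$. In (c) we have $\Psi\ge\kappa/\sqrt n$, so (2.12) gives the lower bound. On this class, $L=\Theta(M_g\Lambda R)$ and we may take $G=O(\sqrt NL)$. Proposition 10 with $E=\lceil\kappa/\sqrt n\rceil$ gives the upper bound. ∎

**Remark 12.** Consider methods that store a constant number of vectors with logarithmic precision. Theorem 11 applies to them once $N$ is of order $(\kappa/\sqrt n)^6\log(dn\kappa)$. The number of constraints needed is thus polynomial in the number of passes and only logarithmic in $n$ and $d$. The memory allowed may be far larger than $N^2$.

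## 3 Strongly convex objective function.

We now fix $\mu>0$. The same instances apply, scaled to diameter of order $\sqrt{\epsilon/\mu}$.

**Theorem 13.** Suppose Assumption 3 holds, $0<\mu\le L_f$ and $0<\epsilon\le\mu R^2/64$. Let $E$ be an integer with
$$1\le E\le c\min\Big\{\frac{M_g\Lambda}{\sqrt{\mu\epsilon}},\Big(\frac{dN}B\Big)^{1/6}\Big\}.$$
A method with memory $B$ that solves $\mathcal F(\mu,L_f)$ with at most $E$ passes needs at least
$$c\min\Big\{nE,\ \frac{M_g^2\Lambda^2}{\mu\epsilon E}\Big\}$$
single calls. Moreover, if
$$C\le\frac{M_g\Lambda}{\sqrt{n\mu\epsilon}}\le\Big(\frac{dN}B\Big)^{1/6},$$
then every method with memory $B$ that solves the class needs $\Omega\big(M_g\Lambda\sqrt{n/(\mu\epsilon)}\big)$ calls in total.

*Proof.* The first claim is Proposition 9(a). Under the last condition, the middle term of (2.12) is the smallest, which gives the second. ∎

**Remark 14.** Fix the problem constants, and take $E$ of order $\epsilon^{-1/3}$ and $n\ge\epsilon^{-1/3}$. Under the memory condition, Theorem 13 requires $\Omega(\epsilon^{-2/3})$ single calls. This is the first column of Table 1. The bound holds even when the objective has condition number one.

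## 4 Conclusion.

For finite-sum function constraints, the rate $\sqrt n/\epsilon$ is optimal throughout the memory range of Theorem 11. That range extends from a few vectors to the size of the Jacobian divided by the sixth power of the number of passes. With room for the whole Jacobian, the same instances take one pass. In the ranges of Table 1, the sample counts stated in [1] cannot be lowered in order without more passes or more memory.

We do not know whether the exponent six is optimal. Our polytope has exponentially many vertices, and on a ball with unit constants we obtain the full rate only for $\epsilon\ge1/n$. The results do not address the semi-finite case $n=1$.
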